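\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem*{problem}{Problem Statement}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Id}{\mathbf{Id}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\MMD}{\mathrm{MMD}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\law}{\mathrm{law}}
\newcommand{\err}{\mathrm{err}}

\title{Optimal Depth of Residual Flows in Maximum Mean Discrepancy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Residual flows are generative models made invertible by a Lipschitz constraint on each block. The known depth bounds for approximation in maximum mean discrepancy (MMD) require a kernel with finitely many features, and no such kernel separates all distributions. We remove this requirement and determine the optimal depth. For a Gaussian source, the Gaussian kernel and any target of finite variance, $\frac{\log(1/\delta)}{2\log(3/2)}+O(1)$ blocks reduce the squared MMD by a factor $\delta$, and this is optimal up to the additive constant. We obtain equally sharp results for all Mat\'ern kernels, the worst-case dependence on the dimension, and an exponential rate in total variation. Under the earlier finite-dimensional assumptions, we show that finitely many blocks make the MMD exactly zero.
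\end{abstract}

\section{Introduction}\label{sec: introduction}

A normalizing flow generates samples by applying an invertible map to a simple source distribution. In a residual flow \citep{behrmann,chen}, this map is a composition of blocks $\Id+f_i$ in which each $f_i$ is a contraction. One block can stretch or shrink distances only by a bounded factor. How many blocks are needed to approximate a given target?

\citet{kong} studied this question in maximum mean discrepancy (MMD), with $\frac12$-Lipschitz $f_i$. They reduce the squared MMD by a factor $\delta$ using $O(\frac1\delta\log^2\frac1\delta)$ blocks, or $O(\log\frac1\delta)$ blocks under further assumptions. Their blocks take gradient steps on the MMD. To make every step productive, they assume that the kernel has finitely many features, with uniformly linearly independent gradients. On $\R^d$ this permits at most $d$ features. Their theorems therefore concern the matching of at most $d$ generalized moments, and exclude the Gaussian, Laplace and Mat\'ern kernels.

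In this paper, we give a construction that does not depend on the kernel. Let $(X,Y)$ be an optimal transport coupling of the source and the target. We follow the path
\begin{equation}\label{eq: path}
    Z_n=2^{-n}X+(3/2)^{n-N}Y,\qquad n=0,\dots,N.
\end{equation}
Monotonicity of the coupling implies that each step $Z_n\mapsto Z_{n+1}$ is an admissible residual block, even when the transport map is discontinuous. The path ends within $2^{-N}\|X\|$ of $Y$. The difficulty is that it starts at $X+(2/3)^NY$ and not at $X$, and the flow can magnify a displacement of this size to order one. We resolve this by proving that the initial error is small in \emph{total variation}, which no map can magnify.

For a source $q$ with Fisher information $I(q)$, a target $p$, and variances $V(q),V(p)$, we obtain an $N$-block flow $F$ with
\begin{equation}\label{eq: intro}
    \MMD(F\#q,p)\le D\sqrt{I(q)V(p)}\,(2/3)^N+L\,V(q)^{\alpha/2}\,2^{-\alpha N}
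\end{equation}
for every feature map that has diameter $D$ and is $\alpha$-H\"older with constant $L$ (see \textbf{Theorem}~\ref{thm: upper}). The target need not have a density. The first term is the cost of separating mass, and the second is the cost of concentrating it. Both are necessary (see \textbf{Theorem}~\ref{thm: lower}).

In summary, we determine the optimal depth up to an additive constant for Gaussian and Mat\'ern kernels (\textbf{Corollary}~\ref{cor: depth}). We also prove universality for every atomless source (\textbf{Theorem}~\ref{thm: atomless}), and find the worst-case error as a joint function of depth and dimension (\textbf{Theorem}~\ref{thm: dimension}). Under the weaker of the two sets of assumptions of \citet{kong}, we replace both of their bounds by one that is independent of $\delta$ (\textbf{Theorem}~\ref{thm: exact}).

\section{Related Work}\label{sec: related}

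In function space, \citet{bartlett} write a smooth orientation-preserving bi-Lipschitz map on a ball as a composition of near-identity maps. The number of factors depends on the smoothness and the distortion of the map. When a singular target is approximated these quantities blow up, so the result does not directly give sharp depth bounds for distributions.

For distributions, the closest work is \citet{kong}. \citet{huang} prove weak universality of convex potential flows through the theorem of \citet{brenier}. More recently, \citet{iske} use the probability flow of a diffusion to show that bi-Lipschitz images of a Gaussian are $L^1$-dense among densities. They also obtain Kullback--Leibler convergence for certain targets. Their density theorem lets the Lipschitz constants depend on the accuracy, and it does not count residual blocks. \textbf{Theorem}~\ref{thm: upper} gives an explicit depth for approximation in $L^1$ when the target has finite variance and Fisher information.

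On the negative side, \citet{cornish} and \citet{verine} describe targets that are hard for bi-Lipschitz flows. \citet{tanielian} and \citet{salmona} use Gaussian isoperimetry to show that a Lipschitz generator must put mass between separated modes. In particular, \citet{salmona} prove a total variation lower bound of order $1/\mathrm{Lip}(F)$ for targets with two separated components. Our lower bounds of order $(2/3)^N$ use this mechanism, together with test functions that make the misplaced mass visible in the weaker MMD metric.

The tools behind our upper bounds are classical. Up to rescaling, \eqref{eq: path} samples the displacement interpolation of \citet{mccann}, whose regularity at intermediate times is well known \citep[Chapter 8]{villani}. We extend it to all of $\R^d$ by the parametrization of \citet{minty} and \citet{moreau}. Regularized transport potentials appear, for example, in \citet{paty} and \citet{wang}. \citet{gai} relate residual networks to Wasserstein geodesics, and \citet{ahn} and \citet{hertrich} build flow architectures from monotone and proximal operators. What we add is the exact schedule \eqref{eq: path}, the total variation analysis of its endpoints, and the resulting optimal rates.

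\section{Preliminaries}\label{sec: preliminaries}

Throughout, $K(x,y)=\langle\phi(x),\phi(y)\rangle$, where the feature map $\phi$ is a continuous map from $\R^d$ to a real Hilbert space of finite or infinite dimension.

\begin{definition}[MMD, \citealp{gretton}]
If $\|\phi\|$ is integrable under $q$ and $p$, then
\[
    \MMD(q,p)=\|\E_{x\sim q}\phi(x)-\E_{y\sim p}\phi(y)\|.
\]
\end{definition}

Let $\TV(q,p)=\sup_B|q(B)-p(B)|$. If $q$ and $p$ are concentrated on a set whose image under $\phi$ has diameter at most $D$, then a maximal coupling gives
\begin{equation}\label{eq: mmd tv}
    \MMD(q,p)\le D\cdot\TV(q,p).
\end{equation}
For $X\sim q$ we write $V(q)=\E\|X-\E X\|^2$, and $F\#q$ for the law of $F(X)$. A distribution and its density are denoted by the same letter. The Fisher information is $I(q)=4\int\|\nabla\sqrt q\|^2$ if $q$ has a density with $\sqrt q\in H^1(\R^d)$, and $I(q)=\infty$ otherwise. The standard Gaussian $\gamma$ has $I(\gamma)=V(\gamma)=d$.

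We use the model class of \citet{kong}, in which a block may contain any function that obeys the Lipschitz constraint.

\begin{definition}[Residual flows]
For $N\ge1$, $\FF_N$ consists of all maps $(\Id+f_N)\circ\cdots\circ(\Id+f_1)$ with $\frac12$-Lipschitz $f_i:\R^d\to\R^d$. The best error at depth $N$ is
\[
    \err_N(q,p)=\inf_{F\in\FF_N}\MMD(F\#q,p).
\]
\end{definition}

The classes $\FF_N$ increase with $N$ and are closed under composition with translations on either side. Every $F\in\FF_N$ satisfies
\begin{equation}\label{eq: bilip}
    2^{-N}\|x-x'\|\le\|F(x)-F(x')\|\le(3/2)^N\|x-x'\|.
\end{equation}

\begin{problem}
Given a source $q$, a target $p$ and $\delta\in(0,1)$, what is the least depth $N=N^*(\delta)$ at which some $F\in\FF_N$ satisfies
\begin{equation}\label{eq: goal}
    \MMD(F\#q,p)^2\le\delta\cdot\MMD(q,p)^2\;?
\end{equation}
\end{problem}

We bound $N^*(\delta)$ from above in Section~\ref{sec: upper} and from below in Section~\ref{sec: lower}. Section~\ref{sec: exact} returns to finite-dimensional features.

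\section{A Bound with Monotone Transport}\label{sec: upper}

This section proves \eqref{eq: intro}. We first turn an optimal coupling into a residual flow, and then estimate the error at its two ends.

Call $(X,Y)$ a \emph{monotone coupling} if $Y\in\partial u(X)$ almost surely for some proper lower semicontinuous convex function $u$, called a potential. This property is preserved when either variable is translated. It is also preserved when the variables are exchanged, with $u$ replaced by its convex conjugate. We use two standard facts.
\begin{itemize}
\item[(F1)] Any $q,p$ of finite variance have a monotone coupling $X\sim q$, $Y\sim p$, with a potential that is a supremum of affine functions whose slopes lie in the support of $p$. Indeed, an optimal coupling for the quadratic cost is concentrated on a cyclically monotone set \citep[Theorems 4.1 and 5.10]{villani}, and the construction of \citet[Theorem 24.8]{rockafellar} produces such a potential.
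\item[(F2)] For every potential $u$ and $t>0$, each $z\in\R^d$ can be written uniquely as $z=x+ty$ with $y\in\partial u(x)$ \citep{minty,moreau}.
\end{itemize}

\begin{definition}\label{def: flow}
In the decomposition \textup{(F2)}, write $x=P_t(z)$ and $y=G_t(z)$. With $\lambda=(2/3)^N$, define
\[
    F_{N,u}=G_\lambda+2^{-N}P_\lambda.
\]
Thus $F_{N,u}(x+\lambda y)=y+2^{-N}x$ whenever $y\in\partial u(x)$.
\end{definition}

\begin{lemma}\label{lemma: blocks}
For every potential $u$ and every $N\ge1$, we have $F_{N,u}\in\FF_N$.
\end{lemma}

We know what this flow does to $X+\lambda Y$, but its actual input is $X$. For a general coupling, these two laws can be mutually singular however small $\lambda$ is. Monotonicity prevents this, because a monotone displacement never compresses volume.

\begin{lemma}\label{lemma: tv}
Let $(X,Y)$ be a monotone coupling in which $X$ has a density $q$. For every $t>0$,
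\begin{equation}\label{eq: tv ratio}
    \TV(\law(X+tY),q)\le\E\left(1-\frac{q(X+tY)}{q(X)}\right)_+.
\end{equation}
If $I(q)$ and $\E\|Y\|^2$ are finite, the right-hand side is at most $t\sqrt{I(q)\,\E\|Y\|^2}$.
\end{lemma}

The two lemmas give our main upper bound.

\begin{theorem}\label{thm: upper}
Suppose $I(q)$, $V(q)$ and $V(p)$ are finite. For every $N\ge1$ there is an $F\in\FF_N$, independent of the kernel, with the following properties.
\begin{itemize}
\item[(a)] If $\|\phi(x)-\phi(y)\|\le\min\{D,L\|x-y\|^\alpha\}$ for all $x,y$, where $0<\alpha\le1$, then
\[
    \MMD(F\#q,p)\le D\sqrt{I(q)V(p)}\,(2/3)^N+L\,V(q)^{\alpha/2}\,2^{-\alpha N}.
\]
\item[(b)] If $I(p)<\infty$, then
\[
    \TV(F\#q,p)\le\sqrt{I(q)V(p)}\,(2/3)^N+\sqrt{I(p)V(q)}\,2^{-N}.
\]
\end{itemize}
\end{theorem}

The proof is in Section~\ref{app: upper}. Part (a) applies \textbf{Lemma}~\ref{lemma: tv} at the source end of the path, and part (b) applies it at both ends. If no rate is required, the moment and smoothness assumptions can be dropped.

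\begin{theorem}\label{thm: atomless}
If $\phi$ is bounded and $q$ has no atoms, then $\err_N(q,p)\to0$ for every distribution $p$. In particular, $N^*(\delta)<\infty$ for every $\delta$.
\end{theorem}

The proof is in Section~\ref{app: atomless}. The condition on $q$ is necessary whenever MMD metrizes weak convergence, as it does for Gaussian and Mat\'ern kernels \citep{simon}. Indeed, if $q$ has an atom of mass $\beta$, then every $F\#q$, and hence every weak limit of such distributions, has an atom of mass at least $\beta$.

\section{Matching Lower Bounds with Isoperimetric Analysis}\label{sec: lower}

We now show that neither exponential term in \textbf{Theorem}~\ref{thm: upper}(a) can be improved. Consider translation-invariant kernels
\begin{equation}\label{eq: spectral}
    K(x,y)=\int e^{i\langle\xi,x-y\rangle}s(\xi)\,d\xi,
\end{equation}
where the spectral density $s$ is nonnegative, even and integrable. A Gaussian kernel has a Gaussian $s$. A Mat\'ern kernel of smoothness $\nu>0$ has $s(\xi)\propto(\kappa^2+\|\xi\|^2)^{-\nu-d/2}$ with $\kappa>0$. The case $\nu=\frac12$ is the Laplace kernel $e^{-\kappa\|x-y\|}$.

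\begin{theorem}\label{thm: lower}
Let $q$ have a continuous positive density, and let $K$ have the form \eqref{eq: spectral}. The following bounds hold for all $N\ge1$, with $c>0$ depending only on $q$, $p$ and $K$.
\begin{itemize}
\item[(a)] If $s$ is bounded away from zero near the origin, and $p$ is finitely supported with at least two atoms, then $\err_N(q,p)\ge c\,(2/3)^N$.
\item[(b)] If $K$ is a Mat\'ern kernel of smoothness $\nu$, and $p$ has an atom, then $\err_N(q,p)\ge c\,2^{-\nu N}$.
\end{itemize}
\end{theorem}

The proof is in Section~\ref{app: lower}. Part (a) uses the upper bound in \eqref{eq: bilip}, which forces mass to remain between the atoms. Part (b) uses the lower bound in \eqref{eq: bilip}, which limits how tightly mass can gather at an atom. Combining the upper and lower bounds determines the depth.

\begin{corollary}\label{cor: depth}
Let $q$ have a continuous positive density with $I(q),V(q)<\infty$, for example $q=\gamma$. Set $\theta=2/3$ for a Gaussian kernel, and $\theta=\max\{2/3,2^{-\nu}\}$ for a Mat\'ern kernel of smoothness $\nu$. For every target of finite variance,
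\[
    N^*(\delta)\le\frac{\log(1/\delta)}{2\log(1/\theta)}+O(1).
\]
For every finitely supported target with at least two atoms,
\[
    N^*(\delta)=\frac{\log(1/\delta)}{2\log(1/\theta)}+O(1).
\]
The $O(1)$ terms are bounded in terms of $q$, $p$ and $K$, uniformly in $\delta$.
\end{corollary}

There is thus a transition at $\nu=\log_2(3/2)\approx0.585$. For smoother kernels, the depth is governed by the separation of mass. For rougher kernels, it is governed by concentration. The Laplace kernel, for instance, needs $\log_2(1/\delta)+O(1)$ blocks.

The additive constants above may depend on $d$. Our next result identifies the role of the dimension in the worst case over Lipschitz feature maps, which may now be unbounded.

\begin{theorem}\label{thm: dimension}
Let $\mathcal E(d,N)$ be the supremum of $\err_N(\gamma,p)$ over all $1$-Lipschitz feature maps on $\R^d$ and all $p$ supported in the closed unit ball. There are absolute constants $c,C>0$ such that, for all $d,N\ge1$,
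\[
    c\le\frac{\mathcal E(d,N)}{\sqrt{\min\{d,N\}}\,(2/3)^N+\sqrt d\,2^{-N}}\le C.
\]
\end{theorem}

The proof is in Section~\ref{app: dimension}. For the upper bound, we may first replace $p$ by a distribution on $3^N$ points, which caps the effective dimension at order $N$. For the lower bound, we apply Gaussian isoperimetry to a target with exponentially many separated atoms.

\section{A Bound Independent of the Accuracy}\label{sec: exact}

Finally, let $\phi:\R^d\to\R^{d_\phi}$ be differentiable, and let $J_\phi(z)$ be the $d\times d_\phi$ matrix whose columns are the gradients of the features. Theorem 1 of \citet{kong} assumes that
\begin{equation}\label{eq: KC}
    J_\phi(z)^\top J_\phi(z)\succeq b\,\Id\ \text{ for all }z,
    \qquad\text{each entry of $J_\phi$ is $L_{\mathrm{Jac}}$-Lipschitz},
\end{equation}
where $b>0$.\footnote{They write the first condition as $\sigma_{\min}(J_\phi(z))\ge\sqrt b$. The form \eqref{eq: KC} is the one used in the proof of their Lemma 1.} Their Theorem 2 adds further bounds on the derivatives of $\phi$. We show that \eqref{eq: KC} alone allows $\delta=0$.

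\begin{theorem}\label{thm: exact}
Assume \eqref{eq: KC}, and let $q,p$ be any distributions under which $\phi$ is integrable. For every positive integer
\[
    N\ge\frac{5\sqrt{d\,d_\phi}\,L_{\mathrm{Jac}}}{b}\,\MMD(q,p),
\]
there is an $F\in\FF_N$ with $\MMD(F\#q,p)=0$.
\end{theorem}

The proof is in Section~\ref{app: exact}. It replaces gradient steps by the classical continuous Newton flow, which lifts a straight line in feature space to $\R^d$. The features of all points then shift by the same vector.

\section{Conclusions}\label{sec: conclusion}

Residual flows are universal in MMD for every bounded continuous kernel and every atomless source. For a Gaussian source and targets of finite variance, one construction attains the optimal worst-case depth for all Gaussian and Mat\'ern kernels at once, up to an additive constant (see \textbf{Corollary}~\ref{cor: depth}). The optimal rate is set by the two elementary distortion bounds \eqref{eq: bilip}.

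Several questions remain. Like those of \citet{kong}, our results count blocks, and do not bound the size of a neural network that realizes a block. The tradeoff between width and depth is not addressed here. It would also be useful to have an analogue of \textbf{Theorem}~\ref{thm: upper}(b) for the Kullback--Leibler divergence, and sharp rates for singular sources.

\newpage
\appendix

\section{Omitted Proofs}

Subdifferentials of convex functions are monotone. Hence the maps in \textbf{Definition}~\ref{def: flow} satisfy
\begin{equation}\label{eq: monotone}
    P_t+tG_t=\Id,\qquad
    \langle P_t(z)-P_t(z'),\,G_t(z)-G_t(z')\rangle\ge0.
\end{equation}
In particular, $P_t$ is $1$-Lipschitz. For the area formula, the coarea formula and the Poincar\'e inequality on a ball, see \citet{evans}.

\subsection{Proof of \textbf{Lemma} \ref{lemma: blocks}}

\begin{proof}
Write $P=P_\lambda$ and $T=\lambda G_\lambda$. For fixed $z,z'$ and a map $H$, let $\Delta H=H(z)-H(z')$. By \eqref{eq: monotone}, for all $a,A\ge0$,
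\begin{equation}\label{eq: reflection}
    \|A\,\Delta T-a\,\Delta P\|\le\|A\,\Delta T+a\,\Delta P\|.
\end{equation}
The case $a=A=1$ shows that $T-P$ is $1$-Lipschitz.

Set $a_n=2^{-n}$, $A_n=(3/2)^n$, and
\[
    H_n=a_nP+A_nT
    =\frac{A_n+a_n}{2}\left(\Id+\frac{A_n-a_n}{A_n+a_n}(T-P)\right).
\]
The map in parentheses is the identity plus a strict contraction, so $H_n$ is a bijection of $\R^d$ by the Banach fixed-point theorem. Moreover, $H_0=\Id$, $H_N=F_{N,u}$, and
\[
    H_{n+1}-H_n=\tfrac12(A_nT-a_nP).
\]
By \eqref{eq: reflection}, $\|\Delta(H_{n+1}-H_n)\|\le\frac12\|\Delta H_n\|$. Therefore
\[
    f_{n+1}=(H_{n+1}-H_n)\circ H_n^{-1}
\]
is $\frac12$-Lipschitz on $\R^d$, and $H_{n+1}=(\Id+f_{n+1})\circ H_n$. Composing these identities for $n=0,\dots,N-1$ proves the lemma.
\end{proof}

\subsection{Proof of \textbf{Lemma} \ref{lemma: tv}}

\begin{proof}
Fix a finite-valued Borel version of $q$, and put $U_t=X+tY$. Almost surely, $q(X)>0$ and $P_t(U_t)=X$. Since $P_t$ is $1$-Lipschitz, its Jacobian determinant is at most $1$ in absolute value. For compact $B$, the area formula gives
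\[
    \Prob(U_t\in B)\le\int_{P_t(B)}q(x)\,dx
    \le\int_Bq(P_t(z))\,|\det\nabla P_t(z)|\,dz
    \le\int_Bq(P_t(z))\,dz.
\]
By inner regularity, the law of $U_t$ is dominated by the measure $q(P_t(z))\,dz$ on all Borel sets. Given a Borel function $g\ge0$, we integrate $g/(q\circ P_t)$ over $\{q\circ P_t>0\}$ against both measures and obtain
\begin{equation}\label{eq: volume}
    \E\,\frac{g(U_t)}{q(X)}\le\int g(z)\,dz.
\end{equation}
This inequality also holds for $t=0$.

For any Borel set $B$, the choice $g=q\mathbf 1_B$ yields
\[
    \Prob(U_t\in B)-q(B)
    \le\E\left[\mathbf 1_B(U_t)\left(1-\frac{q(U_t)}{q(X)}\right)\right]
    \le\E\left(1-\frac{q(U_t)}{q(X)}\right)_+.
\]
Taking the supremum over $B$ proves \eqref{eq: tv ratio}.

Now suppose that $r=\sqrt q\in H^1(\R^d)$ and $\E\|Y\|^2<\infty$. For $v\in C_c^\infty(\R^d)$, the Cauchy--Schwarz inequality and \eqref{eq: volume} with $g=\|\nabla v\|^2$ give
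\begin{equation}\label{eq: sobolev}
    \E\,\frac{|v(U_t)-v(X)|}{r(X)}
    \le\int_0^t\E\left[\|Y\|\,\frac{\|\nabla v(U_\tau)\|}{r(X)}\right]d\tau
    \le t\sqrt{\E\|Y\|^2}\,\|\nabla v\|_{L^2}.
\end{equation}
In the same way, $\E[\,|(v-r)(U_\tau)|/r(X)\,]\le\|v-r\|_{L^2}$ for $\tau\in\{0,t\}$. We may therefore let $v\to r$ in $H^1$, and \eqref{eq: sobolev} holds for $v=r$. Since $(1-a^2)_+\le2|1-a|$ for $a\ge0$,
\[
    \E\left(1-\frac{q(U_t)}{q(X)}\right)_+
    \le2\,\E\,\frac{|r(U_t)-r(X)|}{r(X)}
    \le t\sqrt{I(q)\,\E\|Y\|^2}. \qedhere
\]
\end{proof}

\subsection{Proof of \textbf{Theorem} \ref{thm: upper}}\label{app: upper}

\begin{proof}
Take a monotone coupling $X\sim q$, $Y\sim p$ from (F1). Let $\bar X=X-\E X$ and $\bar Y=Y-\E Y$, and let $u$ be a potential for $(\bar X,\bar Y)$. Define
\[
    F(z)=\E Y+F_{N,u}(z-\E X).
\]
Then $F\in\FF_N$ by \textbf{Lemma}~\ref{lemma: blocks}. With $\lambda=(2/3)^N$, we have almost surely
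\[
    F(X+\lambda\bar Y)=Y+2^{-N}\bar X=:W.
\]
Applying a map to two distributions does not increase their total variation distance. Hence \textbf{Lemma}~\ref{lemma: tv}, for the coupling $(X,\bar Y)$, gives
\begin{equation}\label{eq: source end}
    \TV(F\#q,\law(W))\le\TV(q,\law(X+\lambda\bar Y))\le\lambda\sqrt{I(q)V(p)}.
\end{equation}

For (a), Jensen's inequality gives
\[
    \MMD(\law(W),p)\le\E\|\phi(W)-\phi(Y)\|
    \le L\,2^{-\alpha N}\,\E\|\bar X\|^\alpha
    \le L\,2^{-\alpha N}V(q)^{\alpha/2}.
\]
The claim follows from \eqref{eq: mmd tv}, \eqref{eq: source end} and the triangle inequality.

For (b), \textbf{Lemma}~\ref{lemma: tv} for the coupling $(Y,\bar X)$ gives $\TV(\law(W),p)\le2^{-N}\sqrt{I(p)V(q)}$. We add this to \eqref{eq: source end}.
\end{proof}

\subsection{Proof of \textbf{Theorem} \ref{thm: atomless}}\label{app: atomless}

\begin{proof}
Let $D$ be the diameter of the range of $\phi$. By \eqref{eq: mmd tv}, conditioning $q$ on a ball $B$ changes $\MMD(F\#q,p)$ by at most $D\,q(B^c)$, uniformly in $F$. We may thus assume that $q$ has bounded support. By the triangle inequality, it also suffices to treat a set of targets that is dense in MMD.

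The empirical distribution of $m$ independent samples from $p$ has expected squared MMD at most $D^2/m$ from $p$. So finitely supported targets are dense. Let $X,X'$ be independent with law $q$. Since $X\ne X'$ almost surely, Fubini's theorem gives $\Prob(\langle v,X-X'\rangle=0)=0$ for Lebesgue-almost every $v$. For such $v$, every hyperplane normal to $v$ is $q$-null. As $\phi$ is continuous, we may perturb the atoms $y_1,\dots,y_m$ of the target and assume that all differences $y_i-y_j$, $i\neq j$, have this property.

Take $(X,Y)$ and $u$ from (F1). The potential $u$ is a maximum of finitely many affine functions with distinct slopes among the $y_i$. Outside finitely many $q$-null hyperplanes, it is locally affine. At a point $z$ where it is locally affine, and for all small $\lambda$, we have $G_\lambda(z)=\nabla u(z)$ and $P_\lambda(z)=z-\lambda\nabla u(z)$. Therefore $F_{N,u}(X)\to\nabla u(X)=Y$ almost surely. Dominated convergence gives $\MMD(F_{N,u}\#q,p)\to0$, and so $\err_N(q,p)\to0$.

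This implies $N^*(\delta)<\infty$ when $\MMD(q,p)>0$. When $\MMD(q,p)=0$, the identity map satisfies \eqref{eq: goal}.
\end{proof}

\subsection{Proof of \textbf{Theorem} \ref{thm: lower}}\label{app: lower}

\begin{proof}
Fix $F\in\FF_N$, and put $\mu=F\#q$ and $\epsilon=\MMD(\mu,p)$. Constants $C$ below do not depend on $F$ or $N$. By \eqref{eq: spectral},
\[
    \epsilon^2=\int\left|\int e^{i\langle\xi,x\rangle}\,d(\mu-p)(x)\right|^2s(\xi)\,d\xi.
\]
For a Schwartz function $h(x)=\int e^{i\langle\xi,x\rangle}\hat h(\xi)\,d\xi$, the Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{eq: test}
    \left|\int h\,d(\mu-p)\right|\le\|h\|_K\,\epsilon,
    \qquad\|h\|_K^2:=\int_{\{\hat h\ne0\}}\frac{|\hat h|^2}{s},
\end{equation}
whenever $\|h\|_K$ is finite.

\medskip\noindent\emph{Part (a).}
Let $y_1,\dots,y_m$ be the atoms of $p$. Put $\beta=p(\{y_1\})\in(0,1)$ and $\eta=\beta(1-\beta)/4$.

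First, we construct test functions. Suppose $s$ is bounded away from zero on $B(0,2\rho)$. Choose a nonzero real Schwartz function $\zeta$ with $\hat\zeta$ compactly supported in $B(0,\rho)$, and let $w=\zeta^2*\gamma$. Then $w$ is a strictly positive Schwartz function, and $\hat w$ is supported in $B(0,2\rho)$. Multiplication by a polynomial does not enlarge the Fourier support. Hence both
\[
    h(x)=w(x)\prod_{j=1}^m\|x-y_j\|^2
    \qquad\text{and}\qquad
    g(x)=\frac{w(x)}{w(y_1)}\prod_{j=2}^m\frac{\|x-y_j\|^2}{\|y_1-y_j\|^2}
\]
have finite norm $\|\cdot\|_K$. Since $\int h\,dp=0$ and $\int g\,dp=\beta$, \eqref{eq: test} gives
\begin{equation}\label{eq: two tests}
    \int h\,d\mu\le C\epsilon,\qquad\left|\int g\,d\mu-\beta\right|\le C\epsilon.
\end{equation}
Choose a smooth, compactly supported $\chi:\R^d\to[0,1]$ that equals $1$ near $y_1$ and $0$ near the other atoms. The supports of $\nabla\chi$ and $\chi(1-\chi)$, and the set $\{|\chi-g|\ge\eta\}$, are compact and contain no atom. The function $h$ is bounded away from zero on these sets, so
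\begin{equation}\label{eq: domination}
    \|\nabla\chi\|\le Ch,\qquad\chi(1-\chi)\le Ch,\qquad|\chi-g|\le\eta+Ch.
\end{equation}

Next, we bound the variance of $v=\chi\circ F$ under $q$ from both sides. Let $\bar v=\int v\,dq=\int\chi\,d\mu$. By \eqref{eq: two tests} and \eqref{eq: domination}, $|\bar v-\beta|\le\eta+C\epsilon$. The function $t(1-t)$ is $1$-Lipschitz on $[0,1]$, so
\[
    \mathrm{Var}_q(v)=\bar v(1-\bar v)-\int\chi(1-\chi)\,d\mu\ge3\eta-C\epsilon.
\]
For the other side, fix a ball $B$ with $q(B^c)\le\eta$. On $B$, the density $q$ lies between two positive constants. Using $0\le v\le1$ and the $L^1$ Poincar\'e inequality on $B$, we get
\[
    \mathrm{Var}_q(v)\le\eta+\frac12\int_B\int_B|v(x)-v(x')|\,q(x)q(x')\,dx\,dx'
    \le\eta+C\int_B\|\nabla v\|\,dq.
\]
By \eqref{eq: bilip}, \eqref{eq: domination} and \eqref{eq: two tests},
\[
    \int\|\nabla v\|\,dq\le(3/2)^N\int\|\nabla\chi\|\,d\mu\le C(3/2)^N\epsilon.
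\]
Comparing the two bounds on the variance gives $2\eta\le C(3/2)^N\epsilon$.

\medskip\noindent\emph{Part (b).}
Let $p(\{y\})=\beta>0$. Since $q$ has an integrable density, there is $\rho\in(0,1]$ such that every Borel set of diameter at most $2\rho$ has $q$-mass at most $\beta/2$. Put $r=\rho\,2^{-N}$. By \eqref{eq: bilip}, $F^{-1}(B(y,r))$ has diameter at most $2\rho$. Hence $\mu(B(y,r))\le\beta/2$.

Fix a smooth $\chi:\R^d\to[0,1]$, compactly supported in $B(0,1)$, with $\chi(0)=1$. The function $h(x)=\chi((x-y)/r)$ satisfies $\int h\,d(p-\mu)\ge\beta/2$. Since $r\le1$, a change of variables gives
\[
    \|h\|_K^2\le Cr^d\int|\hat\chi(\xi)|^2\left(1+\|\xi\|^2/r^2\right)^{\nu+d/2}d\xi\le Cr^{-2\nu}.
\]
By \eqref{eq: test}, $\beta/2\le C\,2^{\nu N}\epsilon$.
\end{proof}

\subsection{Proof of \textbf{Corollary} \ref{cor: depth}}

\begin{proof}
Both types of kernel have bounded feature maps. For the Gaussian kernel $e^{-\|x-y\|^2/(2\sigma^2)}$,
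\[
    \|\phi(x)-\phi(y)\|^2=2-2K(x,y)\le\|x-y\|^2/\sigma^2,
\]
so we take $\alpha=1$. For a Mat\'ern kernel, we take $\alpha=\min\{\nu,3/4\}$. Then $s(\xi)\le C\|\xi\|^{-2\alpha-d}$, and with $r=\|x-y\|$,
\[
    \|\phi(x)-\phi(y)\|^2=\int|e^{i\langle\xi,x-y\rangle}-1|^2s(\xi)\,d\xi
    \le C\int\frac{\min\{4,r^2\|\xi\|^2\}}{\|\xi\|^{2\alpha+d}}\,d\xi=C'r^{2\alpha}.
\]
Since $2^{-3/4}<2/3$, we have $\max\{2/3,2^{-\alpha}\}=\theta$ in every case. \textbf{Theorem}~\ref{thm: upper} thus provides an $F\in\FF_N$ with $\MMD(F\#q,p)\le C\theta^N$. If $\MMD(q,p)>0$, solving $C^2\theta^{2N}\le\delta\,\MMD(q,p)^2$ for $N$ gives the first claim. Otherwise, $N^*(\delta)=1$.

For a finitely supported target with at least two atoms, \textbf{Theorem}~\ref{thm: lower} gives $\err_N(q,p)\ge c\,\theta^N$. So \eqref{eq: goal} forces $c^2\theta^{2N}\le\delta\,\MMD(q,p)^2$, which is the matching lower bound on $N$.
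\end{proof}

\subsection{Proof of \textbf{Theorem} \ref{thm: dimension}}\label{app: dimension}

\begin{proof}
Let $\lambda=(2/3)^N$. All constants in this proof are absolute.

\medskip\noindent\emph{Upper bound.}
Let $p'$ be any distribution on the closed unit ball. Take $X\sim\gamma$, $Y\sim p'$ and $u$ from (F1). Then $u$ is $1$-Lipschitz, so $\|G_\lambda\|\le1$ everywhere, and
\[
    \|F_{N,u}(z)-G_\lambda(z)\|=2^{-N}\|z-\lambda G_\lambda(z)\|\le2^{-N}(\|z\|+1).
\]
Since $G_\lambda(X+\lambda Y)=Y$, inequality \eqref{eq: tv ratio} gives
\[
    \TV(G_\lambda\#\gamma,p')
    \le\E\left(1-e^{-\lambda\langle X,Y\rangle-\lambda^2\|Y\|^2/2}\right)_+
    \le\lambda\,\E\langle X,Y\rangle_++\lambda^2/2.
\]
The image of the unit ball under $\phi$ has diameter at most $2$. By \eqref{eq: mmd tv},
\begin{equation}\label{eq: gaussian upper}
    \MMD(F_{N,u}\#\gamma,p')\le(\sqrt d+1)2^{-N}+2\lambda\,\E\langle X,Y\rangle_++\lambda^2.
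\end{equation}

If $d\le N$, we take $p'=p$ and use $\E\langle X,Y\rangle_+\le\E\|X\|\le\sqrt d$.

If $d>N$, let $m=3^N$. The empirical distribution of $m$ independent samples from $p$ has expected squared MMD from $p$ at most
\[
    \frac1m\E_{y\sim p}\|\phi(y)-\phi(0)\|^2\le3^{-N}\le\lambda^2.
\]
Fix a realization $p'$, with sample points $y_1,\dots,y_m$, such that $\MMD(p',p)\le\lambda$. The standard bound on the maximum of centered Gaussian variables with variance at most $1$ gives
\[
    \E\langle X,Y\rangle_+\le\E\max\{0,\langle X,y_1\rangle,\dots,\langle X,y_m\rangle\}
    \le\sqrt{2\log(m+1)}\le2\sqrt N.
\]
In both cases, \eqref{eq: gaussian upper} and the triangle inequality prove the upper bound.

\medskip\noindent\emph{Lower bound.}
It suffices to bound $\mathcal E(d,N)$ from below by a multiple of each of the two terms separately. First take $\phi(x)=\|x\|$, and let $p$ be the point mass at the origin. For $F\in\FF_N$ and independent $X,X'\sim\gamma$, \eqref{eq: bilip} gives
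\[
    \MMD(F\#\gamma,p)=\E\|F(X)\|\ge\tfrac12\E\|F(X)-F(X')\|
    \ge2^{-N-1}\E\|X-X'\|\ge c\sqrt d\,2^{-N}.
\]

For the other term, let $\{y_1,\dots,y_m\}$ be a maximal subset of the closed unit ball with pairwise distances at least $1/8$. The balls of radius $1/8$ around these points cover the unit ball, so $m\ge8^d$. Let $p$ be uniform on these points. With $r=1/64$, define
\[
    b_0(x)=\min_i\|x-y_i\|,\qquad b_i(x)=(4r-\|x-y_i\|)_+,\qquad
    \phi=\frac{(b_0,b_1,\dots,b_m)}{\sqrt2}.
\]
Each $b_i$ is $1$-Lipschitz, and at almost every point at most two of them have nonzero gradient. Hence $\phi$ is $1$-Lipschitz.

Fix $F\in\FF_N$, and put $\mu=F\#\gamma$ and $\epsilon=\MMD(\mu,p)$. If $\epsilon\ge\sqrt\lambda/200$, we are done, because $(3/2)^N\ge N$ implies $\sqrt\lambda\ge\sqrt N\lambda$. So assume $\epsilon<\sqrt\lambda/200$. Comparing the coordinates of the two mean feature vectors gives
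\[
    \int b_0\,d\mu\le\sqrt2\,\epsilon,\qquad
    \int b_i\,d\mu\le\frac{4r}{m}+\sqrt2\,\epsilon\quad(1\le i\le m).
\]
By Markov's inequality,
\begin{equation}\label{eq: masses}
    \mu(b_0\ge r)\le100\epsilon\le\frac12,\qquad
    \mu(B(y_i,2r))\le\frac2m+50\epsilon\le\tau:=4^{-d}+\frac{\sqrt\lambda}{4}.
\end{equation}
Note that $\tau\le\frac12$ and $\tau\le(2/3)^{\min\{d,N\}/2}$.

The Gaussian isoperimetric inequality \citep{borell} implies that a set of Gaussian measure $t\in(0,\frac12]$ has Gaussian perimeter at least $c\,t\sqrt{\log(1/t)}$. By the coarea formula, every Lipschitz $v\ge0$ with $\gamma(v>0)\le\tau$ therefore satisfies
\[
    \int\|\nabla v\|\,d\gamma\ge c\sqrt{\log(1/\tau)}\int v\,d\gamma.
\]
We apply this to $v_i(x)=\min\{1,(2-\|F(x)-y_i\|/r)_+\}$. Almost everywhere, $\|\nabla v_i\|\le1/(r\lambda)$, and $\nabla v_i(x)=0$ unless $r\le\|F(x)-y_i\|\le2r$. These shells around the $y_i$ are disjoint and contained in $\{b_0\ge r\}$. Summing over $i$ and using \eqref{eq: masses}, we obtain
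\[
    \frac{100\epsilon}{r\lambda}\ge\sum_{i=1}^m\int\|\nabla v_i\|\,d\gamma
    \ge c\sqrt{\log(1/\tau)}\;\mu(b_0<r)\ge c'\sqrt{\min\{d,N\}}.
\]
Thus $\epsilon\ge c''\sqrt{\min\{d,N\}}\,\lambda$, as required.
\end{proof}

\subsection{Proof of \textbf{Theorem} \ref{thm: exact}}\label{app: exact}

\begin{proof}
Let $\psi=\E_p\phi-\E_q\phi$, so that $\|\psi\|=\MMD(q,p)$. Write $J=J_\phi$, and define
\[
    Q=J(J^\top J)^{-1},\qquad v(z)=Q(z)\psi.
\]
By \eqref{eq: KC}, in the operator norm we have $\|Q\|\le b^{-1/2}$ and $\|(J^\top J)^{-1}\|\le1/b$, and $J$ is Lipschitz with constant $\ell=\sqrt{d\,d_\phi}\,L_{\mathrm{Jac}}$. Along any line traversed at unit speed, $Q$ is locally Lipschitz, and almost everywhere
\[
    \dot Q=(\Id-QJ^\top)\,\dot J\,(J^\top J)^{-1}-Q\dot J^\top Q.
\]
Since $\Id-QJ^\top$ is an orthogonal projection, $\|\dot Q\|\le2\ell/b$. Hence $v$ is globally Lipschitz with constant $\Lambda=2\ell\|\psi\|/b$.

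Let $\Phi_t$ be the flow of $\dot z=v(z)$. For every $z$,
\[
    \frac{d}{dt}\phi(\Phi_t(z))=(J^\top Q)(\Phi_t(z))\,\psi=\psi.
\]
Thus $\phi\circ\Phi_1=\phi+\psi$. Taking expectations under $q$ gives $\MMD(\Phi_1\#q,p)=0$.

It remains to split $\Phi_1$ into blocks. By Gr\"onwall's inequality, $\Phi_t$ is $e^{\Lambda t}$-Lipschitz. Therefore $\Phi_t-\Id=\int_0^tv\circ\Phi_\tau\,d\tau$ is $(e^{\Lambda t}-1)$-Lipschitz. The assumption on $N$ gives $\Lambda/N\le2/5<\log(3/2)$, so $\Phi_{1/N}-\Id$ is $\frac12$-Lipschitz. As $\Phi_1$ is the $N$-fold composition of $\Phi_{1/N}$, it belongs to $\FF_N$.
\end{proof}

\end{document}
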